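# Convergence Rate of a Deflated Accelerated Levenberg–Marquardt Method under Hölderian Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang [Pac. J. Optim. 18 (2022), 661–677] analysed the accelerated modified Levenberg–Marquardt (LM) method for $F(x)=0$, assuming a Jacobian that is Hölderian continuous of order $v$ and a Hölderian local error bound of order $\gamma>1/(1+v)$. The convergence order obtained there is at most $\gamma q$, where $q=1+2\min\{v,\delta\}$ and $\delta$ is the exponent in the LM parameter. We add deflation and restarts to the method, and prove local convergence with order $q$ whenever the $p$-th derivative of $F$ is Hölderian continuous of order $v$ and $\gamma>1/(p+v)$. The solutions need not be isolated. The convergence radius, the bound on the number of restarts, and a residual bound of R-order $q$ are uniform over all problems with the same dimensions and constants. The method uses derivatives up to order $p$, and each restart minimizes a regularized Taylor model globally, up to a constant factor. If $\gamma\le 1/(p+v)$, no deterministic method using these derivatives converges superlinearly on the whole problem class.

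**Key words:** *nonlinear equations, Levenberg–Marquardt method, Hölderian local error bound, deflation, convergence rate*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30*

## 1 Introduction

The subject of this paper is the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has continuous derivatives up to some order $p\ge1$. We write $X^*$ for its solution set, which is supposed nonempty, and $J$ for the Jacobian. Norms are Euclidean or induced by the Euclidean norm, and $N(x,r)$ is the closed ball with centre $x$ and radius $r$.

With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) step is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k=\mu_k\|F_k\|^\delta. \tag{1.2}$$

Yamashita and Fukushima [19] and Fan and Yuan [7] showed that, for suitable $\delta$, a local error bound can replace nonsingularity in the proof of quadratic convergence. Fan [5] obtained cubic convergence by taking a second step with the same matrix. Fan's accelerated method [6] adds a line search along that second step. Later work weakens the error bound as follows.

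**Definition 1.1.** The map $F$ has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c,b>0$,

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma\qquad\text{for all }x\in N(x^*,b). \tag{1.3}$$

Under (1.3) and Hölderian continuity of $J$ of order $v\in(0,1]$, convergence rates are known for the LM method [1, 18], its inexact version [16] and the modified method [21]. The accelerated method was treated by Wang [17, Theorem 3.5]. For iterates that are assumed to stay near $x^*$ and approach $X^*$, that theorem gives the order

$$\min\{\gamma(1+\delta+v),\ \gamma v+\gamma^2(1+v)\}\qquad\text{if }\gamma(1+v)>1\text{ and }v<\delta<2\gamma v. \tag{1.4}$$

It also gives a longer formula for a wider range of $\delta$. In all cases the order is at most $\gamma q$, where $q=1+2\min\{v,\delta\}$. To our knowledge, every superlinear rate in this line of work requires at least $\gamma>1/(1+v)$. In particular it requires $\gamma>1/2$, which excludes even $F(x)=x^2$.

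Two other approaches reach more degenerate problems. Regularized Taylor methods [4, 12, 15] are analysed under uniform convexity or a Kurdyka–Łojasiewicz inequality, and their rates depend on the exponent of that condition. Deflation [14] appends equations built from derivatives of $F$. It restores quadratic convergence at isolated zeros of polynomial and analytic systems [3, 8, 10], and it extends to algebraic sets of positive dimension [9]. Zeng [20] treats nonisolated zeros under a semiregularity condition. These hypotheses do not follow from (1.3). For example, if $h\ge0$ is any $C^\infty$ function, then

$$F(x_1,x_2)=x_2^2-h(x_1) \tag{1.5}$$

satisfies (1.3) with $\gamma=1/2$ and $c=1$, although the singular points of $X^*$ may accumulate.

We apply the accelerated step of [6] to a deflated system, and restart when that system stops describing the zeros of $F$. Suppose that $F^{(p)}$ is Hölderian continuous of order $v$ and that (1.3) holds with

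$$\gamma(p+v)>1. \tag{1.6}$$

Theorem 3.4 shows that, from every starting point near $x^*$, the iterates converge to a solution with order $q$, for every $\delta>0$. For $p=1$ this removes the factor $\gamma$ and the restrictions on $\delta$ from the result of [17], at the same number of evaluations per iteration. For sufficiently smooth $F$ and $\delta\ge1$, it gives cubic convergence for every $\gamma\in(0,1]$, using derivatives up to order $\lfloor1/\gamma\rfloor$. Accuracy $\varepsilon$ is reached in $\log_q\log(1/\varepsilon)+O(1)$ iterations, with a constant that involves no singular value and no separation between zeros. Proposition 3.8 shows that (1.6) cannot be weakened.

These results concern the modified algorithm. Some modification is necessary, because the original one is at best linearly convergent on $x^2=0$ (Remark 3.6). For $p\ge2$ a restart is a nonconvex problem, and we do not claim that it can be solved in polynomial time. We prove that the number of restarts is bounded, and that none occurs sufficiently near an isolated solution.

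The building blocks are known. The step is Fan's [6]. The deflation is a variant of the Jacobian extensions of Thom–Boardman theory [2, 11] and of the numerical procedures in [8, 9]. The restart is a regularized Taylor step of the kind used in [12]. Our contribution is their combination and its analysis under (1.3) and finite smoothness, in particular Lemmas 3.2 and 3.3.

Section 2 describes the algorithm and proves its local convergence. Section 3 derives the convergence rate and discusses its sharpness. Section 4 contains closing comments.

## 2 The Deflated Accelerated LM Algorithm and Its Local Convergence

Fix an integer $p\ge1$ and numbers $v\in(0,1]$ and $\delta>0$. Put

$$\beta=p+v,\qquad \eta=\min\{v,\delta\},\qquad q=1+2\eta. \tag{2.1}$$

For a tuple $g=(g_1,\dots,g_r)$ of $C^1$ functions with Jacobian $g'$, define

$$\sigma_g=\lambda_{\min}(g'g'^T)^{1/2},\qquad D_g=\det(g'g'^T),\qquad W_g=D_gI-g'^T\operatorname{adj}(g'g'^T)\,g'. \tag{2.2}$$

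Wherever $\sigma_g>0$ we have $W_g=D_gP_g$, where $P_g$ is the orthogonal projector onto $\ker g'$. For the empty tuple we set $\sigma_g=D_g=1$, $W_g=P_g=I$ and $\|g\|=0$. The tuple obtained by appending a function $h$ to $g$ is written $(g,h)$.

**Procedure 2.1** (deflation at $x$ with threshold $\tau\in(0,1)$). Start with $g$ empty and $H_0=F$. For $l=1,\dots,p$ do the following.

1. While some component $h$ of $H_{l-1}$ satisfies $\sigma_{(g,h)}(x)>\tau$, append one such component to $g$.
2. Set $g^l=g$. Let $H_l$ be the vector function obtained by stacking $W_{g^l}\nabla h$ over all components $h$ of $H_{l-1}$.

Return $g=g^p$.

At most $n$ functions are appended. By induction, the components of $H_l$ are polynomials in the partial derivatives of $F$ of order at most $l$. Hence $g$ involves derivatives of order at most $p-1$, and is $C^1$ on $\mathbb R^n$. The function $H_p$ is needed only in the analysis. For $p=1$ the procedure just selects components of $F$.

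Let $\mathcal G$ be the set of all tuples $(g,h)$ that can be tested under some sequence of choices in the procedure, regarded as formal expressions in the derivatives of $F$. This set is finite and depends only on $n,m,p$. The returned tuple is either empty or in $\mathcal G$.

If $B_k=g'(x_k)$ has full row rank, the accelerated step of [6] for the system $g=0$ is

$$\begin{aligned}
d_k&=-B_k^T(B_kB_k^T+\lambda_kI)^{-1}g(x_k), & y_k&=x_k+d_k,\\
\hat d_k&=-B_k^T(B_kB_k^T+\lambda_kI)^{-1}g(y_k), & s_k&=d_k+\alpha_k\hat d_k.
\end{aligned} \tag{2.3}$$

Here $\lambda_k=\mu_k\|g(x_k)\|^\delta$ with any $\mu_k\in(0,\bar\mu]$, and $\alpha_k$ minimizes $\|g(y_k)+\alpha B_k\hat d_k\|$ over $\alpha\in[1,\hat\alpha]$. If $g$ is empty, we set $s_k=0$.

Let $T(w,t)=\sum_{i=0}^pF^{(i)}(w)[t]^i/i!$ be the Taylor polynomial of $F$ at $w$. A *restart step* at $w$ is any vector $t$ with

$$\psi_w(t)\le\chi\min_{u\in\mathbb R^n}\psi_w(u),\qquad \psi_w(u)=\|T(w,u)\|+\|u\|^\beta, \tag{2.4}$$

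where $\chi\ge1$ is fixed. For $p=1$ the function $\psi_w$ is convex.

**Algorithm 2.2.** Choose $x_0\in\mathbb R^n$, $\bar\mu>0$, $\hat\alpha\ge1$ and $\chi\ge1$. Set $k=j=0$.

*Step 1 (start of cycle $j$).* Put $a_j=x_k$ and $R_j=\min\{1/2,\|F(a_j)\|^{1/\beta}\}$. Stop if $R_j=0$. Put $\tau_j=R_j^{v/2}$ and $\Delta_k=R_j$. Obtain $g$ from Procedure 2.1 at $a_j$ with threshold $\tau_j$.

*Step 2.* Stop if $F(x_k)=0$. If $\sigma_g(x_k)<\tau_j/2$, go to Step 4. Otherwise compute $s_k$ by (2.3).

*Step 3.* If

$$\max\{\|F(x_k)\|,\ \|g(x_k)\|,\ \|s_k\|\}\le\Delta_k, \tag{2.5}$$

accept the step: put $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\|g(x_k)\|^{1+\eta}$, increase $k$ by one, and go to Step 2. Otherwise go to Step 4.

*Step 4 (restart).* Among the iterates $a_j,\dots,x_k$ of the current cycle, let $w_j$ have the smallest value of $\|F\|$. Compute a restart step $t_j$ at $w_j$ and put $x_{k+1}=w_j+t_j$. Increase $k$ and $j$ by one, and go to Step 1.

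An iteration uses derivatives up to order $p$ at $x_k$ and up to order $p-1$ at $y_k$. For $p=1$ this means one Jacobian and two function values. The algorithm needs $p$ and $v$, but it does not use $\gamma$, the constants below, or any rank at the solution.

**Assumption 2.3.** Let $x^*\in X^*$ and $0<b<1$.

(a) The error bound (1.3) holds on $N(x^*,b)$.

(b) For some $L>0$ and all $x,y\in N(x^*,b)$,

$$\|F^{(i)}(x)\|\le L\quad(0\le i\le p),\qquad \|F^{(p)}(x)-F^{(p)}(y)\|\le L\|x-y\|^v.$$

(c) $\rho:=\gamma\beta>1$.

We call $n,m,p,v,\gamma,c,b,L,\delta,\bar\mu,\hat\alpha,\chi$ *the data*. The letter $C$ denotes positive constants that depend only on the data and may change from line to line.

For $w,w+t\in N(x^*,b)$, Taylor's theorem gives

$$\|F(w+t)-T(w,t)\|\le L\|t\|^\beta. \tag{2.6}$$

Only finitely many polynomial expressions can occur in Procedure 2.1. Therefore, for all $x,y\in N(x^*,b)$, all $g\in\mathcal G$ and all possible $H_l$,

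$$\|g'(x)\|\le C,\qquad |\sigma_g(x)-\sigma_g(y)|\le\|g'(x)-g'(y)\|\le C\|x-y\|^v, \tag{2.7}$$

$$\|H_l'(x)\|\le C\quad(l<p),\qquad \|H_p(x)-H_p(y)\|\le C\|x-y\|^v. \tag{2.8}$$

If $(g,h)\in\mathcal G$ and $\sigma_g>0$ at a point of $N(x^*,b)$, the Gram determinant identity $D_{(g,h)}=D_g\|P_g\nabla h\|^2$ gives, at that point,

$$\|W_g\nabla h\|=\big(D_gD_{(g,h)}\big)^{1/2}\le C\sigma_{(g,h)}. \tag{2.9}$$

**Lemma 2.4.** *Let Assumption 2.3 hold. If $w\in N(x^*,b/2)$ and $\|F(w)\|$ is below a positive threshold depending only on the data, then every restart step $t$ at $w$ satisfies*

$$\|t\|\le C\|F(w)\|^\gamma,\qquad \|F(w+t)\|\le C\|F(w)\|^\rho.$$

*Proof.* Let $\bar w$ be a solution nearest to $w$, and let $e=\|\bar w-w\|$. Then $\bar w\in N(x^*,b)$ and $e\le\|F(w)\|^\gamma/c$. By (2.4) and (2.6),

$$\psi_w(t)\le\chi\psi_w(\bar w-w)\le\chi(L+1)e^\beta.$$

Thus $\|t\|\le Ce$, and $w+t\in N(x^*,b)$ when $\|F(w)\|$ is small. A second use of (2.6) gives $\|F(w+t)\|\le\|T(w,t)\|+L\|t\|^\beta\le Ce^\beta$. □

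For a cycle $j$ that ends with a restart, write $f_j=\|F(w_j)\|$. This number is positive, since otherwise the algorithm would have stopped. Put $\rho_1=(1+\rho)/2>1$.

**Theorem 2.5.** *Let Assumption 2.3 hold. There is $r>0$, depending only on the data, such that for $x_0\in N(x^*,r)$ the iterates stay in $N(x^*,b/2)$ and converge to, or stop at, a point $z\in X^*$. The radii $R_j=\|F(a_j)\|^{1/\beta}$ decrease, and*

$$\|x_k-z\|\le CR_j\qquad\text{for every iterate $x_k$ of cycle }j. \tag{2.10}$$

*If cycle $j$ ends with a restart, then*

$$f_j\le R_j^\beta,\qquad \|F(a_{j+1})\|\le f_j^{\rho_1},\qquad \|w_j-z\|\le Cf_j^\gamma. \tag{2.11}$$

*Proof.* Choose $\bar R\in(0,1/2)$ with $\bar R^\eta\le1/2$, so small that for residuals $f\le\bar R^\beta$ Lemma 2.4 applies and its constant satisfies $Cf^\rho\le f^{\rho_1}\le2^{-\beta}f$. Since $\|F(x_0)\|\le Lr$, we have $R_0\le\bar R$ for small $r$.

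Consider a cycle with $R_j\le\bar R$. At each accepted step, $\Delta_{k+1}\le\Delta_k^{1+\eta}\le\Delta_k/2$. Hence the whole cycle lies in $N(a_j,2R_j)$. If it lies in $N(x^*,b/2)$ and ends with a restart, then $f_j\le\|F(a_j)\|=R_j^\beta$, and Lemma 2.4 gives

$$\|t_j\|\le Cf_j^\gamma\le CR_j,\qquad \|F(a_{j+1})\|\le f_j^{\rho_1},\qquad R_{j+1}\le\min\{Cf_j^\gamma,\ R_j/2\}.$$

Summing these bounds shows, by induction on the cycles, that all iterates lie within $r+CR_0$ of $x^*$, provided $r$ is so small that $r+CR_0\le b/2$. It also shows that all iterates from $a_j$ onward lie within $CR_j$ of $a_j$.

If there are infinitely many cycles, the iterates form a Cauchy sequence and $F(a_j)\to0$. If one cycle is infinite, its steps are summable and $\|F(x_k)\|\le\Delta_k\to0$. In the remaining case the algorithm stops at a zero. This gives $z$ and (2.10). Finally, $\|w_j-z\|\le\|t_j\|+CR_{j+1}\le Cf_j^\gamma$. □

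**Remark 2.6.** For $m=n$, the global convergence result of [17] can be retained. Whenever a restart fails to halve $\|F(w_j)\|$, run [17, Algorithm 2.1] from $w_j$ until the residual is halved, and begin the next cycle there. An infinite run then either has $\liminf\|F(x_k)\|=0$ or eventually coincides with that algorithm. If $J$ is bounded and Hölderian continuous on $\mathbb R^n$, then $\liminf\|J_k^TF_k\|=0$ in both cases, in the second by [17, Theorem 2.2]. The preceding proof shows that this safeguard is never used when $x_0\in N(x^*,r)$.

## 3 Convergence Rate of Algorithm 2.2 under the Hölderian Local Error Bound Condition

Assumption 2.3 is in force in Lemmas 3.1–3.3. We first estimate one accelerated step, keeping track of the smallest singular value.

**Lemma 3.1.** *There is $c_1\ge1$, depending only on the data, with the following property. Let $g$ be empty or in $\mathcal G$, let $x_k\in N(x^*,b/2)$, and put $G=\|g(x_k)\|$. If $0<\theta\le1$, $\sigma_g(x_k)\ge\theta$ and $c_1G^\eta\le\theta^2$, then*

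$$\|s_k\|\le C\theta^{-1}G,\qquad \|g(x_k+s_k)\|\le C\theta^{-4}G^q. \tag{3.1}$$

*Proof.* If $G=0$ then $s_k=0$, so assume $G>0$. Put $E=\theta^{-2}G^\eta\le1/c_1$, and note that $G\le1$. The matrix $A=B_k^T(B_kB_k^T+\lambda_kI)^{-1}$ satisfies

$$\|A\|\le\theta^{-1},\qquad \|I-B_kA\|=\|\lambda_k(B_kB_k^T+\lambda_kI)^{-1}\|\le\bar\mu E.$$

Hence $\|d_k\|\le G/\theta\le E$, and $y_k\in N(x^*,b)$ if $c_1$ is large. By (2.7),

$$\|g(y_k)\|\le\|(I-B_kA)g(x_k)\|+C\|d_k\|^{1+v}\le CEG.$$

It follows that $\|\hat d_k\|\le\|g(y_k)\|/\theta\le CG/\theta$, which proves the first bound.

The segment from $y_k$ to $x_k+s_k$ lies within $CG/\theta\le CE$ of $x_k$, and so lies in $N(x^*,b)$ if $c_1$ is large. Using (2.7) on this segment and comparing $\alpha_k$ with $\alpha=1$, we obtain

$$\begin{aligned}
\|g(x_k+s_k)\|&\le\|g(y_k)+\alpha_kB_k\hat d_k\|+C(G/\theta)^v\|\hat d_k\|\\
&\le\|(I-B_kA)g(y_k)\|+CE\|g(y_k)\|\le CE^2G.
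\end{aligned}$$

This is the second bound. □

The next lemma explains the purpose of the deflation. If the quantities neglected by Procedure 2.1 are small at a solution $z$, then $F$ nearly vanishes to order $\beta$ at $z$ along the set $\{g=0\}$. For smooth maps and exact ranks this belongs to the circle of ideas in [2, 11]. We need a quantitative form for finite smoothness and inexact ranks.

**Lemma 3.2.** *There is $c_2\ge1$, depending only on the data, with the following property. Let $g,H_0,\dots,H_p$ come from any run of Procedure 2.1. Let $z\in X^*\cap N(x^*,b/2)$, $0<\theta\le1$ and $\omega\ge0$ satisfy*

$$\sigma_g(z)\ge\theta,\qquad \|H_l(z)\|\le\omega\quad(1\le l\le p).$$

*Then $\|g(z)\|\le\sqrt n\,\omega$, and every $x$ with $c_2\|x-z\|^v\le\theta$ satisfies*

$$\|F(x)\|\le C\theta^{-2np}\big(\omega+\|g(x)\|+\|x-z\|^\beta\big). \tag{3.2}$$

*Proof.* The tuple $g$ consists of at most $n$ components of $H_0,\dots,H_{p-1}$, and $H_0(z)=0$. This proves the first claim.

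Let $e=\|x-z\|$. We may assume $e>0$, and we have $e\le1$. We first construct a $C^1$ path $\phi:[0,1]\to N(z,3e)$ with

$$\phi(0)=z,\qquad\phi(1)=x,\qquad\|\phi'\|\le3e,\qquad g'(\phi)\phi'=g(x)-g(z). \tag{3.3}$$

If $g$ is empty, take the segment. Otherwise let $B=g'(z)$, let $B^+$ be its pseudoinverse, and put

$$\Psi(u)=u-z+B^+\big(g(u)-g(z)-B(u-z)\big).$$

Since $BB^+=I$, we have $B\Psi(u)=g(u)-g(z)$. For large $c_2$ the ball $N(z,4e)$ lies in $N(x^*,b)$, and (2.7) gives $\|\Psi'-I\|\le1/2$ and $\sigma_g\ge\theta/2$ on it. In particular $\|\Psi(x)\|\le3e/2$.

For $t\in[0,1]$, the map $u\mapsto u-\Psi(u)+t\Psi(x)$ is therefore a contraction of $N(z,3e)$ into itself. Its fixed point $\phi(t)$ solves $\Psi(\phi(t))=t\Psi(x)$, so $\phi(0)=z$ and $\phi(1)=x$. By the inverse function theorem, $\phi$ is $C^1$ and $\|\phi'\|\le2\|\Psi(x)\|\le3e$. Multiplying the equation for $\phi(t)$ by $B$ gives $g(\phi(t))-g(z)=t(g(x)-g(z))$. This proves (3.3).

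Each $g^l$ is a subtuple of $g$. Hence, along the path, $\sigma_{g^l}\ge\theta/2$ and $D_{g^l}\ge(\theta/2)^{2n}$. By (3.3) and the definition of $H_l$,

$$\|(I-P_{g^l})\phi'\|\le\frac2\theta\|g(x)-g(z)\|,\qquad \|H_{l-1}'P_{g^l}\|\le\frac{\|H_l\|}{D_{g^l}}.$$

Splitting $\phi'=P_{g^l}\phi'+(I-P_{g^l})\phi'$ and using (2.8), we get

$$\Big\|\frac{d}{dt}H_{l-1}(\phi(t))\Big\|\le C\theta^{-2n}\big(e\|H_l(\phi(t))\|+\|g(x)\|+\omega\big).$$

Let $M_l=\max_t\|H_l(\phi(t))\|$. Integration from $t=0$ gives

$$M_{l-1}\le C\theta^{-2n}\big(eM_l+\|g(x)\|+\omega\big)\qquad(1\le l\le p),$$

while (2.8) gives $M_p\le\omega+Ce^v$. Applying the recursion $p$ times yields (3.2), because $\|F(x)\|\le M_0$. □

The central step is to charge each restart to one of the finitely many numbers $\sigma_{\tilde g}(z)$, $\tilde g\in\mathcal G$, where $z$ is the limit in Theorem 2.5. Define

$$\xi=\min\{\eta,\rho-1\},\qquad K=2np+p+4,\qquad \kappa=\frac{\xi}{2K}. \tag{3.4}$$

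**Lemma 3.3.** *The radius $r$ in Theorem 2.5 can be chosen, depending only on the data, so that the following holds. For each cycle $j$ that ends with a restart, there is $\tilde g\in\mathcal G$ with*

$$f_j^2\le\sigma_{\tilde g}(z)\le R_j^\kappa. \tag{3.5}$$

*Proof.* We drop the index $j$ and put $\theta=R^\kappa$. Since $R\le(Lr)^{1/\beta}$, the quantity

$$\theta^{-K}R^\xi=R^{\xi/2} \tag{3.6}$$

can be made smaller than any prescribed constant by decreasing $r$. We use this finitely many times.

Let $u_0=a,u_1,\dots,u_I$ be the iterates of the cycle. The steps from $u_0,\dots,u_{I-1}$ are accepted, and a test fails at $u_I$. Put $G_i=\|g(u_i)\|$. Suppose that (3.5) fails for every $\tilde g$. Then each $\sigma_{\tilde g}(z)$ is either less than $f^2$ or greater than $\theta$.

*The procedure separates these two cases.* By (2.7) and (2.10), $|\sigma_{\tilde g}(u_i)-\sigma_{\tilde g}(z)|\le CR^v$. Since $f\le R$ and $\kappa<v/2$, for small $r$ we have

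$$f^2+CR^v\le\tau=R^{v/2}<\theta/2\le\theta-CR^v.$$

So a tuple passes the test in Procedure 2.1 exactly when its value of $\sigma$ at $z$ exceeds $\theta$. Consequently $\sigma_g(z)>\theta$ and $\sigma_g(u_i)\ge\theta/2>\tau$ for all $i$. Both statements also hold if $g$ is empty. The test that fails at $u_I$ must therefore be (2.5).

When the procedure leaves level $l$, every tuple $(g^l,h)$ with $h$ a component of $H_{l-1}$ fails its test. Thus $\sigma_{(g^l,h)}(z)<f^2$, and (2.9) gives $\|H_l(z)\|\le Cf^2$. By (2.10), Lemma 3.2 applies at $u_I$ with $\omega=Cf^2$, and yields

$$\|F(u_I)\|\le C\theta^{-2np}\big(f^2+G_I+\|u_I-z\|^\beta\big). \tag{3.7}$$

The same lemma and (2.11) give

$$\|g(w)\|\le\|g(z)\|+C\|w-z\|\le Cf^\gamma\le CR^{1+\xi}. \tag{3.8}$$

By (3.6), Lemma 3.1 applies, with $\theta/2$ in place of $\theta$, at every $u_i$ with $G_i\le R$.

*The first step is accepted.* If $I=0$, then $w=u_0$. By (3.8), $G_0\le R$, and the trial step has length at most $C\theta^{-1}R^{1+\xi}\le R$. Also $\|F(u_0)\|=R^\beta\le R$. Thus (2.5) holds at $u_0$, a contradiction. Hence $I\ge1$.

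*Only the residual of $F$ can violate (2.5).* For $i<I$, acceptance gives $G_i\le R$. Therefore

$$G_{i+1}\le C\theta^{-4}G_i^{1+2\eta}\le C\theta^{-4}R^\xi G_i^{1+\eta}\le G_i/2. \tag{3.9}$$

The tolerance at $u_I$ is $\Delta=G_{I-1}^{1+\eta}$. By (3.9), $G_I\le C\theta^{-4}R^\xi\Delta$. By (3.1), the trial step at $u_I$ has length at most $C\theta^{-5}R^\xi\Delta$. Both bounds are at most $\Delta$, so the failure of (2.5) means that $\|F(u_I)\|>\Delta$. It follows that the term containing $G_I$ in (3.7) is at most

$$C\theta^{-2np-4}R^\xi\Delta\le\tfrac12\|F(u_I)\|,$$

and it can be absorbed into the left-hand side.

*The contradiction.* Sum the steps from $w$ to $u_I$, using (3.1) and (3.9). This gives $\|u_I-w\|\le C\theta^{-1}\|g(w)\|$. With (3.8) and (2.11), we obtain $\|u_I-z\|\le C\theta^{-1}f^\gamma$. Since $w$ has the smallest residual in the cycle, (3.7) now yields

$$f\le\|F(u_I)\|\le C\theta^{-2np}\big(f^2+\theta^{-\beta}f^\rho\big)\le C\theta^{-K}f^{1+\xi}\le C\theta^{-K}R^\xi f.$$

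By (3.6), the last expression is less than $f$ for small $r$. This is impossible. □

We can now prove the main result.

**Theorem 3.4.** *Let Assumption 2.3 hold, let $\delta>0$, and put $q=1+2\min\{v,\delta\}$. There are $r>0$, depending only on the data, and $j_*\in\mathbb N$ and $c_0>0$, depending only on $n,m,p,v,\gamma,\delta$, with the following properties. For every $x_0\in N(x^*,r)$, Algorithm 2.2 converges to, or stops at, a solution $z$ of (1.1), and:*

*(i) It makes at most $j_*$ restarts.*

*(ii) If it does not stop, then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-z\|}{\|x_k-z\|^q}<\infty. \tag{3.10}$$

*For $p=1$, the sequence $\operatorname{dist}(x_k,X^*)$ also has Q-order at least $q$.*

*(iii) Every iterate satisfies*

$$\|F(x_k)\|\le(1+L)\,\|F(x_0)\|^{c_0q^k}. \tag{3.11}$$

*In particular, for $0<\varepsilon\le1/3$, at most $\log_q\log(1/\varepsilon)+C$ iterations are needed to reach $\operatorname{dist}(x_k,X^*)\le\varepsilon$.*

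*(iv) If $x^*$ is an isolated solution, then no restart occurs for $x_0$ in some neighbourhood of $x^*$, which may depend on $F$.*

*Proof.* Take $r$ as in Lemma 3.3. Convergence follows from Theorem 2.5.

(i) Let $\ell$ be the least positive integer with $\kappa\rho_1^\ell>2\beta$. For cycles $j'\ge j+\ell$, repeated use of (2.11) gives $R_{j'}^\beta\le f_j^{\rho_1^\ell}$, and hence $R_{j'}^\kappa<f_j^2$. So the intervals $[f_j^2,R_j^\kappa]$ of two cycles are disjoint when their indices differ by at least $\ell$. Each number $\sigma_{\tilde g}(z)$ thus belongs to at most $\ell$ of these intervals. By Lemma 3.3, there are at most $j_*=\ell\,|\mathcal G|$ restarts.

(ii) By (i), there is a last cycle $j$, and it is infinite. During this cycle $g$ is fixed, $\sigma_g(x_k)\ge\theta:=\tau_j/2$, and $G_k:=\|g(x_k)\|\le\Delta_k\to0$. In particular $g(z)=0$, so $G_k\le C\|x_k-z\|$. For large $k$, Lemma 3.1 gives $G_{k+1}\le C\theta^{-4}G_k^q\le G_k/2$. Summing the steps gives $\|x_k-z\|\le C\theta^{-1}G_k$. Therefore

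$$\|x_{k+1}-z\|\le C\theta^{-5}G_k^q\le C\theta^{-5}\|x_k-z\|^q.$$

If $p=1$, then $g$ consists of components of $F$, so $G_k\le\|F(x_k)\|\le L\operatorname{dist}(x_k,X^*)$. Thus $\operatorname{dist}(x_k,X^*)$ and $\|x_k-z\|$ are comparable for large $k$.

(iii) Consider any cycle, with radius $R>0$ and iterates $u_0,u_1,\dots$, and put $G_i=\|g(u_i)\|$. The tolerance at $u_i$ is at most $R^{(1+\eta)^i}$. Let $i_0$ be the least integer with $(1+\eta)^{i_0}\ge1+2/\eta$.

Suppose that $i\ge i_0$ and that the step from $u_i$ is accepted. Then $G_i\le R^{1+2/\eta}$ and $\sigma_g(u_i)\ge R^{1/2}/2$. After decreasing $r$ once more, we can apply Lemma 3.1 with $\theta=R^{1/2}/2$ and obtain

$$G_{i+1}\le CR^{-2}G_i^q\le R^{-4}G_i^q.$$

Since $2q/\eta=2/\eta+4$, the numbers $E_i=R^{-2/\eta}G_i$ satisfy $E_{i+1}\le E_i^q$, and $E_{i_0}\le R$. Hence $G_i\le R^{q^{i-i_0}}$ at every accepted step. For $i<i_0$ this follows directly from $G_i\le R$.

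The tolerance at $u_i$ equals $R$ for $i=0$ and is at most $G_{i-1}$ otherwise. So every accepted step satisfies

$$\max\{\|F(u_i)\|,\ \|u_{i+1}-u_i\|\}\le R^{q^{i-1-i_0}}. \tag{3.12}$$

As $F$ is $L$-Lipschitz on $N(x^*,b)$ and $\|F(u_0)\|\le R$, every iterate of the cycle satisfies

$$\|F(u_i)\|\le(1+L)R^{q^{i-2-i_0}}. \tag{3.13}$$

Suppose that the cycle ends with a restart at $u_I$. Its smallest residual $f$ is at most $R^{q^{I-2-i_0}}$, by (3.12) if $I\ge1$ and trivially if $I=0$. The next radius is therefore at most

$$f^{1/\beta}\le R^{\vartheta q^{I+1}},\qquad\text{where }\vartheta=q^{-3-i_0}/\beta<1.$$

The cycle occupies $I+1$ iteration indices. So if cycle $j$ starts at index $k_j$, induction gives $R_j\le R_0^{\vartheta^jq^{k_j}}$. Insert this into (3.13), and use $R_0=\|F(x_0)\|^{1/\beta}$ and $j\le j_*$. The result is (3.11) with $c_0=\vartheta^{j_*+1}$. The iteration bound follows from (1.3), since $\|F(x_0)\|\le1/2$.

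(iv) By (2.10), $z=x^*$ when $x_0$ is close enough to $x^*$. The numbers $\sigma_{\tilde g}(x^*)$ form a fixed finite set, and $R_0\to0$ as $x_0\to x^*$. Once $R_0^\kappa$ is smaller than every positive member of this set, (3.5) cannot hold. By Lemma 3.3, there is then no restart. □

**Remark 3.5.** For $p=1$, Assumption 2.3 amounts to [17, Assumption 3.1] together with $v>1/\gamma-1$, which [17, Theorem 3.5] also requires. The order $q$ is strictly larger than the order proved there whenever $\gamma<1$. For instance, if $v=1$, $\gamma=0.6$ and $\delta=1.1$, then (1.4) equals $1.32$, while $q=3$.

For arbitrary $\gamma\in(0,1]$, take $p=\lfloor1/\gamma\rfloor$, $v=1$ and $\delta\ge1$. If $F\in C^{p+1}$ satisfies (1.3), Theorem 3.4 gives cubic convergence. In particular, it covers (1.5) with $p=2$.

**Remark 3.6.** For $\delta>v$, the order $q=1+2v$ is exact for every $p$. Let $n=m=1$, $F^{(p-1)}(x)=x+|x|^{1+v}$, and $F^{(i)}(0)=0$ for $i<p-1$. Assumption 2.3 holds at $0$ with $\gamma=1/p$. For small $x_0\ne0$, Procedure 2.1 returns $g=F^{(p-1)}$, and no restart occurs. Since $\lambda_k=o(|x_k|^v)$ and $\alpha_k=1+O(\lambda_k)$, expansion of (2.3) gives

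$$y_k\sim v|x_k|^{1+v},\qquad |x_{k+1}|\sim v(1+v)|x_k|^{1+2v}.$$

The theorem is false for the undeflated method when $p\ge2$. For $F(x)=x^2$ and $x_k>0$, that method has $y_k\in[x_k/2,x_k]$ and $\alpha_k\le1+\lambda_k/(4x_k^2)$. Hence $x_k+s_k\ge y_k-y_k^2/(2x_k)\ge3x_k/8$, whatever the value of $\lambda_k$.

**Remark 3.7.** Any local guarantee whose radius depends only on the data covers some combinatorial problems, which explains the global subproblem (2.4). Let $a\in\mathbb Z^n$ be orthogonal to some vector in $\{\pm1\}^n$. For $0<t\le1$, put

$$F(x)=(x_1^2-t^2,\dots,x_n^2-t^2,\ a^Tx).$$

If $e\in\{\pm1\}^n$ is a sign vector of $x$, then $\|x-te\|^2\le\sqrt n\,\|F(x)\|$. If $te$ is not a zero, then $t\le\|F(x)\|+\|a\|\|x-te\|$, and a zero lies within $2\sqrt n\,t$ of $te$. So Assumption 2.3 holds with $p=2$, $v=1$, $\gamma=1/2$ and constants independent of $t$. For small $t$ the origin is an admissible starting point, and finding a zero from there solves the partition problem for $a$.

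Finally, we show that condition (c) cannot be relaxed by any deterministic method. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [13].

**Proposition 3.8.** *Let $0<\gamma\le1/(p+v)$. There are $c,L>0$ with the following property. Take any $r\in(0,1/2]$, and any deterministic method that starts at $x_0=0$ and chooses each evaluation point $x_k$ from the values of $F,\dots,F^{(p)}$ at the earlier points. Then there is $F:\mathbb R\to\mathbb R$ with a single zero $x^*\in[-r,r]$, satisfying Assumption 2.3(a),(b) with $b=1/2$, such that*

$$|x_k-x^*|\ge\tfrac38\,r\,8^{-k}\qquad\text{for all }k.$$

*Proof.* Fix two functions $\varphi_\pm$ that equal $|x|^\beta$ for $|x|\ge3/4$, equal $|x\mp1/2|^\beta$ for $|x\mp1/2|\le1/8$, and are positive and $C^\infty$ away from $\pm1/2$. Put $r_k=8^{-k}r$, $e_0=0$ and $\Phi_0(x)=|x|^\beta$. We construct functions $\Phi_k$ that equal $|x-e_k|^\beta$ on $I_k=[e_k-r_k,e_k+r_k]$.

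Given $x_k$, choose the sign in $e_{k+1}=e_k\pm r_k/2$ so that $|x_k-e_{k+1}|\ge r_k/2$. Define

$$\Phi_{k+1}(x)=r_k^\beta\,\varphi_\pm\big((x-e_k)/r_k\big)\quad\text{on }I_k,\qquad \Phi_{k+1}=\Phi_k\quad\text{elsewhere}.$$

Answer the query at $x_k$ using $\Phi_{k+1}$. All later changes occur in $I_{k+1}$, whose distance from $x_k$ is at least $3r_k/8$.

Let $x^*$ be the common point of the nested intervals $I_k$. Put $F(x^*)=0$ and $F=\lim\Phi_k$ elsewhere. Then $F$ agrees with every answer given, and the asserted lower bound holds.

It remains to check the assumptions. On $I_k\setminus I_{k+1}$ we have $3r_k/64\le|x-x^*|\le2r_k$, because $x^*\in I_{k+2}$. On the same set, $F\ge r_k^\beta/C$ and $|F^{(i)}|\le Cr_k^{\beta-i}$ for $i\le p+1$. Outside $I_0$, $F(x)=|x|^\beta$ and $|x|$ is comparable to $|x-x^*|$. Hence, for $x\ne x^*$,

$$F(x)\ge|x-x^*|^\beta/C,\qquad |F^{(i)}(x)|\le C|x-x^*|^{\beta-i}\quad(0\le i\le p+1),$$

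where $C$ depends only on $p$ and $v$. The first inequality gives (1.3), since $\gamma\beta\le1$. The second shows that $F\in C^p$ and bounds its derivatives on $N(x^*,1/2)$. Integrating $|F^{(p+1)}(x)|\le C|x-x^*|^{v-1}$ gives the Hölderian continuity of $F^{(p)}$. □

## 4 Conclusions

With deflation and restarts, the accelerated modified LM method converges locally with order $1+2\min\{v,\delta\}$ whenever $F^{(p)}$ is Hölderian continuous of order $v$ and the error bound has order $\gamma>1/(p+v)$. Thus $\gamma$ determines how much smoothness is needed, but it does not enter the convergence order. The threshold on $\gamma$ is sharp for deterministic methods, and the order is exact for this algorithm when $\delta>v$.

The analysis assumes exact arithmetic and exact derivatives. The bound on the number of restarts counts every possible deflation, so it grows at least exponentially with $n$ for square systems. We do not know whether a polynomial bound holds.

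## References

[1] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming and P.T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.* 45 (2019) 2771–2806.

[2] J.M. Boardman, Singularities of differentiable maps, *Publ. Math. IHÉS* 33 (1967) 21–57.

[3] B.H. Dayton, T.-Y. Li and Z. Zeng, Multiple zeros of nonlinear systems, *Math. Comp.* 80 (2011) 2143–2168.

[4] N. Doikov and Yu. Nesterov, Local convergence of tensor methods, *Math. Program.* 193 (2022) 315–336.

[5] J.Y. Fan, The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence, *Math. Comp.* 81 (2012) 447–466.

[6] J.Y. Fan, Accelerating the modified Levenberg–Marquardt method for nonlinear equations, *Math. Comp.* 83 (2014) 1173–1187.

[7] J.Y. Fan and Y.X. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing* 74 (2005) 23–39.

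[8] M. Giusti and J.-C. Yakoubsohn, Approximation numérique de racines isolées multiples de systèmes analytiques, arXiv:1809.05446.

[9] J.D. Hauenstein and C.W. Wampler, Isosingular sets and deflation, *Found. Comput. Math.* 13 (2013) 371–403.

[10] A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* 359 (2006) 111–122.

[11] J.N. Mather, On Thom–Boardman singularities, in: *Dynamical Systems*, M.M. Peixoto (ed.), Academic Press, New York, 1973, pp. 233–248.

[12] Y. Nabou and I. Necoara, Regularized higher-order Taylor approximation methods for nonlinear least-squares, arXiv:2503.02370.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] T. Ojika, S. Watanabe and T. Mitsui, Deflation algorithm for the multiple roots of a system of nonlinear equations, *J. Math. Anal. Appl.* 96 (1983) 463–479.

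[15] Y. Qian and S. Pan, A superlinear convergence framework for Kurdyka–Łojasiewicz optimization, arXiv:2210.12449.

[16] B. Symoens, M. Rahimi and M. Ahookhosh, Inexact Levenberg–Marquardt methods under Hölder metric subregularity, arXiv:2507.16461.

[17] H.Y. Wang, Convergence rate of the accelerated modified Levenberg–Marquardt method under Hölderian local error bound, *Pac. J. Optim.* 18 (2022) 661–677.

[18] H.Y. Wang and J.Y. Fan, Convergence rate of the Levenberg–Marquardt method under Hölderian local error bound, *Optim. Methods Softw.* 35 (2020) 767–786.

[19] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, *Computing* (Suppl. 15) (2001) 237–249.

[20] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, *Math. Comp.* 92 (2023) 2795–2824.

[21] L. Zheng, L. Chen and Y. Tang, Convergence rate of the modified Levenberg–Marquardt method under Hölderian local error bound, *Open Math.* 20 (2022), doi:10.1515/math-2022-0485.
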